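# Fundamental limitations on the peak gain of controlled lossless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the undamped linear swing equation model, the best achievable $H_2$ and $H_\infty$ performance does not depend on the network, and never deteriorates when inertia is added. We show that both properties fail for the peak-to-peak gain. Over networks of $n$ buses with equal inertias, the worst-case limit has exact order $\sqrt n$. On some networks no causal controller does better, and droop control does this well on all of them. On uniform periodic grids the limit is bounded below by a power of the inertia, over a range of inertias that grows with the grid. When the inertias in any fixed network are scaled to infinity, the limit becomes at most logarithmic in $n$ and in the ratio of the largest to the smallest inertia. On a uniform ring, linear time-invariant controllers cannot achieve this.

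***Keywords* – Optimal control, Peak-to-peak gain, Power systems**

## I. Introduction

Energy conservation makes some optimal control problems unusually tractable. Lindberg and Pates [1] (see also [2]) showed that for a strictly proper lossless process with input disturbances and sensor noise, the optimal $H_2$ and $H_\infty$ norms are $\sqrt{2\,\mathrm{tr}(CB)}$ and $\sqrt2$. For a swing equation model with inertias $M_k$, the first equals $\sqrt{2\sum_k1/M_k}$. Neither expression involves the transmission network. Both norms, however, add energy over the buses, whereas relays and actuator limits respond to the largest value at a single bus. This motivates the following problem.

**Problem 1.** Consider

$$\dot x=Ax+B(u+w_u),\quad x(0)=0,\qquad y=Cx+w_y,\qquad z=(Cx,u).$$

Write $w=(w_u,w_y)$ and $\|w\|=\operatorname{ess\,sup}_t\max_k|w_k(t)|$. The *peak gain* of a controller is the least $\gamma$ such that $\|z\|\le\gamma\|w\|$ for all bounded $w$. Find its infimum $\gamma^*$ over all causal controllers, and its infimum $\gamma^*_{\rm LTI}$ over linear time-invariant (LTI) controllers.

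Our main result, Theorem 3, is that the worst-case value of $\gamma^*$ over swing equation models with $n$ equal inertias has order $\sqrt n$. The cause is focusing: a wave can hide in the sensor noise while it is spread over the network, and then converge on one bus too quickly to be cancelled.

The dependence on inertia is not monotone. Let $M$ be the common inertia, $L$ the network Laplacian, and $Z=\sqrt{M\max_kL_{kk}}$. Section III applies the two general bounds of Section II to obtain the following.

| Setting (equal inertias) | $\gamma^*$ | $\gamma^*_{\rm LTI}$ |
|---|---|---|
| Any network, $Z\le1$ | $O(\log^5n)$ | $O(\log^5n)$ |
| Uniform periodic grid of dimension $d$, $Z_0(d)\le Z\le n^{1/d}$ | $\gtrsim Z^{d/(d+2)}$ | $Z^{\min(d,2)/2}$, within a factor $O(\log^5n)$ |
| Worst network | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Fixed network, $M\to\infty$ | $O(\log n)$ | $\Theta(\sqrt n)$ on a uniform ring |

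Peak gain minimisation goes back to [3], [4], and Stoorvogel [5] showed that nonlinear controllers can outperform linear ones. That literature concentrates on synthesis for a given process, whereas our concern is how the optimum scales across a physical class of processes. Dimension-dependent limits on grids are known for variance measures under local linear feedback [6]. Our lower bounds on $\gamma^*$ assume neither locality nor linearity.

## II. Fundamental limitations

Vector norms are written $|\cdot|_p$, and $\langle\cdot\rangle$ denotes the mean of an almost periodic function. Constants implied by $\lesssim$ are absolute unless stated otherwise.

Let $G(s)=C(sI-A)^{-1}B$. The disturbances enter the loop only through

$$\eta=y-Gu=Gw_u+w_y .$$

We require the loop to be well posed, so that each locally bounded $\eta$ determines a unique locally bounded input $u=Q(\eta)$, causally. Finite peak gain forces $Q(0)=0$. The controller is called LTI if $Q$ is convolution with a matrix of measures, which covers the controllers in [1].

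The first theorem quantifies focusing. It combines the failure of sup-norm bounds for waves (see [7]) with the indistinguishability argument familiar from optimal recovery [8].

**Theorem 1.** *Let $G(s)=s(s^2I+\Omega^2)^{-1}$, with $\Omega$ real, symmetric and positive semidefinite. Let $q$ be a real vector with $|q|_2\le1$, lying in the span of the eigenvectors of $\Omega$ with eigenvalue at least $\omega_0>0$. Suppose that for some index $k$ and some $0<\tau\le\frac12$,*

$$|\cos(\Omega t)q|_\infty\le\epsilon\ \text{ on }[\tau,1],\qquad|\cos(\Omega t)e_k|_1\le S\ \text{ on }[0,\tau].$$

*Then*

$$\gamma^*\ge\frac{|q_k|}{20\,(\epsilon+1/\omega_0)(1+\tau S)} .$$

*Proof.* The process is $\ddot\theta+\Omega^2\theta=u+w_u$, with output $\dot\theta$. Let $\chi(t)=\sin^2\pi t$ for $t\le\frac12$ and $\chi(t)=1$ afterwards, and put

$$\theta^\circ(t)=\chi(t)\,\Omega^{-1}\sin(\Omega(t-1))q ,$$

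where $\Omega$ is inverted on its range. This is the open-loop response from rest to

$$w_u=2\dot\chi\cos(\Omega(t-1))q+\ddot\chi\,\Omega^{-1}\sin(\Omega(t-1))q,$$

which vanishes for $t>\frac12$. Take $w_y=-\dot\theta^\circ$ on $[0,1-\tau]$, and $w_y=0$ afterwards. Since $|\dot\chi|\le\pi$ and $|\ddot\chi|\le2\pi^2$, we have $\|w\|\le20(\epsilon+1/\omega_0)$.

Consider a controller with peak gain $\gamma<\infty$. On $[0,1-\tau]$ we have $\eta=0$, and hence $u=0$. Therefore

$$\dot\theta_k(1)=q_k+\int_0^\tau e_k^{\mathsf T}\cos(\Omega t)\,u(1-t)\,dt .$$

Both $\dot\theta$ and $u$ are bounded by $\gamma\|w\|$, so $|q_k|\le\gamma\|w\|(1+\tau S)$. ∎

A wave cannot hide in this way if the free motion recurs quickly, since every future peak has then already been seen. The next theorem turns this into a controller. We use coordinates in which losslessness reads $A=-A^{\mathsf T}$, $C=B^{\mathsf T}$.

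**Theorem 2.** *Let $A=-A^{\mathsf T}$ and $C=B^{\mathsf T}$, with $(A,B)$ controllable and $m$ inputs. Let $r>0$ be the minimum of $|Cx|_2^2$ over complex unit eigenvectors $x$ of $A$, and put*

$$\beta=\|CB\|_2,\qquad J=\big\lceil\log_2\big(m(\beta/r)^{3/2}\big)\big\rceil .$$

*Let $\Lambda$ be the infimum of the norms of linear projections from the bounded continuous signals $\mathbb R\to\mathbb R^m$, with the peak norm, onto the free outputs $\{t\mapsto Ce^{At}\xi\}$. Then for the process $(\sigma A,B,C)$,*

$$\limsup_{\sigma\to\infty}\gamma^*\le5J+10,\qquad\liminf_{\sigma\to\infty}\gamma^*_{\rm LTI}\ge\Lambda .$$

**Remark 1.** No rate of convergence is claimed. However, if $e^{\sigma Ah}=I$ for $h=1/(\beta\sqrt m)$, then (R1) and (R2) below hold with $h'=h$ and $\kappa=1$. In that case $\gamma^*\le5J+10$ at that value of $\sigma$.

*Proof.* Put $h=1/(\beta\sqrt m)$ and define

$$\|\xi\|_o=\sup_{t\in\mathbb R}|Ce^{At}\xi|_\infty,\qquad\phi(p)=\langle|Ce^{At}p|_1\rangle,\qquad\|\xi\|_a=\max_{p\ne0}\frac{p^{\mathsf T}\xi}{h\,\phi(p)} .$$

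All three are invariant under $e^{At}$. The first measures the output produced by a state, and the last measures the input needed to produce a change of state.

The matrix $W=\langle e^{-At}BB^{\mathsf T}e^{At}\rangle$ is the block diagonal part of $BB^{\mathsf T}$ with respect to the eigenspaces of $A$, so $W\succeq rI$. Consequently

$$\sqrt{r/m}\,|\xi|_2\le\|\xi\|_o\le\sqrt\beta\,|\xi|_2,\qquad\phi(p)\,\|p\|_o\ge p^{\mathsf T}Wp\ge r|p|_2^2 .$$

Thus all three are norms, and

$$\|Bf\|_o\le|f|_\infty/h,\qquad\|\xi\|_a\le2^J\|\xi\|_o.\tag{1}$$

Fix $\kappa>1$ and $h'>0$. The following hold for all large $\sigma$.

- **(R1)** On every interval $I$ of length $h'$, $\ \|\xi\|_o\le\kappa\sup_{t\in I}|Ce^{\sigma At}\xi|_\infty$ for all $\xi$.
- **(R2)** On every interval $I$ of length $h$, $\ \|\int_Ie^{-\sigma At}Bf\,dt\|_a\le\kappa\|f\|$ for all $f$. Moreover, every $\xi$ equals such an integral with $\|f\|\le\kappa\|\xi\|_a$.

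To see this, use invariance to assume that $I$ starts at $0$. By almost periodicity, $\max_{[0,T]}|Ce^{At}\xi|_\infty\to\|\xi\|_o$ and $T^{-1}\int_0^T|Ce^{At}p|_1dt\to\phi(p)$ as $T\to\infty$. Both families are equi-Lipschitz, so they converge uniformly on the unit sphere. The first limit gives (R1). For (R2), the integrals with $\|f\|\le1$ form a compact convex set with support function $\int_I|Ce^{\sigma At}p|_1dt$, while the unit ball of $\|\cdot\|_a$ has support function $h\phi(p)$.

We work with the rotated state $\xi(t)=e^{-\sigma At}x(t)$. It satisfies

$$|Cx|_\infty\le\|\xi\|_o,\qquad\|\dot\xi\|_o\le|u+w_u|_\infty/h.\tag{2}$$

The part of $\xi$ due to the disturbance is $\zeta(t)=\int_0^te^{-\sigma At'}Bw_u(t')\,dt'$, and $\eta=Ce^{\sigma At}\zeta+w_y$.

*The causal case:* Take $h'=h$. Let $I_j=[(j-1)h,jh)$, $\zeta_j=\zeta(jh)$ and $\delta=\kappa\|w\|$. All sequences are zero for $j\le0$. The controller will not use the value of $\delta$.

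At time $jh$, choose $\hat\zeta_j$ to minimise the peak of $\eta(t)-Ce^{\sigma At}\hat\zeta_j$ over $I_j$. By (1), the choice $\zeta_j$ gives a peak of at most $2\|w\|$. So (R1) and (R2) imply

$$\|\hat\zeta_j-\zeta_j\|_o\le4\delta,\qquad\|\zeta_j-\zeta_{j-1}\|_a\le\delta.\tag{3}$$

The estimate is accurate, but its increments may be too large to cancel with a small input. We therefore smooth it at each dyadic scale, using a causal variant of translation-invariant Haar shrinkage [9].

Let $\Delta_j^\ell=\hat\zeta_j-\hat\zeta_{j-2^\ell}$, and let $a_j^\ell$ minimise

$$\max\left\{2^{-\ell}\|a\|_a,\ \tfrac18\|a-\Delta^\ell_j\|_o\right\}.$$

Comparison with $a=\zeta_j-\zeta_{j-2^\ell}$, using (3), gives

$$\|a_j^\ell\|_a\le2^\ell\delta,\qquad\|a_j^\ell-\Delta_j^\ell\|_o\le8\delta.\tag{4}$$

Let $E_\ell$ be the moving average over the current and the previous $2^\ell-1$ samples. Since $E_\ell\hat\zeta-E_{\ell+1}\hat\zeta=\frac12E_\ell\Delta^\ell$, we have

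$$\hat\zeta=E_J\hat\zeta+\tfrac12\sum_{\ell=0}^{J-1}E_\ell\Delta^\ell .$$

Define the smoothed estimate

$$\bar\zeta=E_J\hat\zeta+\tfrac12\sum_{\ell=0}^{J-1}E_\ell a^\ell .$$

By (3) and (4), $\|\bar\zeta_j-\zeta_j\|_o\le4(J+1)\delta$. Its increments are

$$\bar\zeta_j-\bar\zeta_{j-1}=2^{-J}\Delta^J_j+\tfrac12\sum_{\ell=0}^{J-1}2^{-\ell}\big(a_j^\ell-a^\ell_{j-2^\ell}\big).$$

By (1) and (3), $\|\Delta_j^J\|_a\le2^J\delta+2^J\cdot8\delta$. With (4), this gives $\|\bar\zeta_j-\bar\zeta_{j-1}\|_a\le(J+9)\delta$.

On $I_{j+1}$, use (R2) to choose $u$ with

$$\int_{I_{j+1}}e^{-\sigma At}Bu\,dt=-(\bar\zeta_j-\bar\zeta_{j-1})$$

and peak at most $\kappa\|\bar\zeta_j-\bar\zeta_{j-1}\|_a\le\kappa(J+9)\delta$. This uses only values of $\eta=y-Gu$ before time $jh$, so it defines a well-posed causal controller.

At the sampling instants $\xi(jh)=\zeta_j-\bar\zeta_{j-1}$, so $\|\xi(jh)\|_o\le(4J+5)\delta$. Every time is within $h/2$ of such an instant. Hence (2) gives

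$$\|Cx\|\le(4J+5)\delta+\tfrac12\kappa(J+10)\delta .$$

The peak gain is therefore at most $\kappa^2(5J+10)$, and $\kappa>1$ was arbitrary.

*The LTI case:* Let $\gamma'>\gamma>\liminf\gamma^*_{\rm LTI}$. Choose $\kappa>1$ and $h'>0$ with $\kappa(\gamma+(1+\gamma)h'/h)\le\gamma'$. Fix a $\sigma$ for which (R1) holds and some LTI controller has peak gain at most $\gamma$. By (R1) and (2), this closed loop satisfies

$$\|\xi(T)\|_o\le\gamma'\|w\|\quad\text{for all }T.\tag{5}$$

For a bounded continuous $f$, let $Rf$ be the value of $\xi(T)$ when $w_u=0$ and $w_y(t)=-(t/T)f(\sigma t)$ on $[0,T]$. Then $R$ is linear and $\|Rf\|_o\le\gamma'\|f\|$.

Suppose that $f(t)=Ce^{At}\xi_0$. The input $w_u'=T^{-1}B^{\mathsf T}e^{\sigma At}W^{-1}\xi_0$ gives $\zeta(t)=(t/T)\xi_0+O(|\xi_0|_2/T)$, where the implied constants depend on the fixed closed loop but not on $T$. The disturbance $(w_u',-Gw_u')$ gives $\eta=0$, and so $\xi(T)=\zeta(T)$. On $[0,T]$ it differs from the disturbance defining $Rf$ by $O(|\xi_0|_2/T)$.

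By linearity and (5), $Rf=U_T\xi_0$ for a matrix $U_T=I+O(1/T)$. For large $T$, the map $f\mapsto Ce^{A\cdot}U_T^{-1}Rf$ is thus a projection onto the free outputs, with norm at most $\gamma'(1+O(1/T))$. Letting $T\to\infty$ gives $\Lambda\le\gamma'$. ∎

## III. Implications for power system control

### A. The worst case over swing equation models

After eliminating the buses without generators, the model in [1] is

$$M_k\ddot\theta_k=-(L\theta)_k+u_k+w_{u,k},\qquad y_k=\dot\theta_k+w_{y,k},\qquad z=(\dot\theta,u),\tag{6}$$

where $L$ is the Laplacian of a connected graph on $n$ buses with positive weights.

Peak gains are unchanged by rescaling time. Multiplying all the inertias by a constant is therefore equivalent to multiplying $L$ by that constant. When $M_k=M$ for all $k$, the proofs take $M=1$, so that $\Omega=L^{1/2}$ and $Z^2=\max_kL_{kk}$.

**Theorem 3.** *Consider (6) with $n\ge5$ and equal inertias.*

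1. *There is a network for which $\gamma^*\gtrsim\sqrt n$.*
2. *On every network, the droop controller $u=-y$ has peak gain $\lesssim\sqrt n$.*
3. *On every network, some droop controller $u=-cy$ has peak gain $\lesssim(1+Z)\log^5n$.*

**Remark 2.** Part 2 assumes nothing about the line weights. Weak lines create arbitrarily slow closed-loop modes, so it does not follow from a uniform decay rate. These modes are handled by the following bound on the heat flow.

**Lemma 1.** *For every connected weighted Laplacian on $n\ge3$ vertices,*

$$H:=\max_k\int_0^\infty|Le^{-tL}e_k|_1\,dt\lesssim\log^3n .$$

*Proof.* We begin with a standard interpolation argument for symmetric semigroups. The norm $\|e^{-sL}\|_{1\to1}$ is at most $1$ for $s>0$, and at most $\sqrt n$ for $\operatorname{Re}s\ge0$. The three lines theorem, applied in the variable $\log s$, bounds it by $n^{|\arg s|/\pi}$. Cauchy's estimate on the circle with centre $t$ and radius $t\sin(1/\log n)$ then gives

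$$\|Le^{-tL}\|_{1\to1}\lesssim(\log n)/t.\tag{7}$$

Let $V_1=\{k\}$. Until all vertices are reached, let $b_j$ be the largest weight of an edge leaving $V_j$, and let $V_{j+1}$ be the component of $k$ formed by the edges of weight at least $b_j$. The sets increase strictly and the $b_j$ decrease.

Let $\pi_j$ be the uniform probability vector on $V_j$, and put $f_j=\pi_j-\pi_{j+1}$. Then $Le_k=\sum_jLf_j$, and

$$|f_j|_1=2\big(1-|V_j|/|V_{j+1}|\big)\ge2/n,\qquad\sum_j|f_j|_1\le2\log n.\tag{8}$$

Edges leaving $V_j$ or $V_{j+1}$ have weight at most $b_j$, so

$$|Le^{-tL}f_j|_1\le|Lf_j|_1\le4nb_j.\tag{9}$$

Any two vertices of $V_{j+1}$ are joined by a path of edges of weight at least $b_j$. By Cauchy–Schwarz, $|f_j^{\mathsf T}x|^2\le(n/b_j)\,x^{\mathsf T}Lx$ for every $x$. Taking $x=Le^{-tL}a$ with $|a|_\infty\le1$, and using $\lambda^3e^{-2\lambda t}\le t^{-3}$, gives

$$|Le^{-tL}f_j|_1\le nb_j^{-1/2}t^{-3/2}.\tag{10}$$

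Use (9) for $t\le1/(n^2b_j)$, (10) for $t\ge n^4/b_j$, and (7) in between. This yields

$$\int_0^\infty|Le^{-tL}f_j|_1dt\lesssim1/n+|f_j|_1\log^2n .$$

Summing over $j$ with (8) completes the proof. ∎

*Proof of Theorem 3.*

*The lower bound:* Number the buses from $0$, and let $p$ be the largest prime not exceeding $n$. Then $p\ge5$ and $p>n/2$. Let $r_j\in\{0,\dots,p-1\}$ be the residue of $j^2$ modulo $p$. For $1\le j<p$, let $\varphi_j\in\mathbb C^n$ have entries $p^{-1/2}e^{2\pi ijk/p}$ for $k<p$, and zero otherwise. These vectors are orthonormal, and orthogonal to $\mathbf 1$. Put

$$\omega_0=4\pi n^2,\qquad\omega_j=\omega_0+\pi r_j,$$

$$L=\omega_0^2\Big(I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}\Big)+\sum_{j=1}^{p-1}(\omega_j^2-\omega_0^2)\varphi_j\varphi_j^*.\tag{11}$$

This matrix is real, because $r_j=r_{p-j}$, and $L\mathbf 1=0$. The entries of the sum have modulus at most $9\pi^2n^3$, while $\omega_0^2/n=16\pi^2n^3$. So $L$ is the Laplacian of a complete graph with positive weights, and $\Omega\varphi_j=\omega_j\varphi_j$.

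Let $q=p^{-1/2}\sum_j\sin^2(\pi r_j/p)\varphi_j$, which is real with $|q|_2\le1$. We use the classical evaluation of Gauss sums,

$$\Big|\sum_{j=0}^{p-1}e^{2\pi i(lj^2+kj)/p}\Big|=\sqrt p\qquad\text{if }p\nmid l.\tag{12}$$

It shows first that $q_0\ge\frac12-\frac1{2\sqrt p}\ge\frac14$.

Next let $\nu=pt/2$ and $F(x)=\sin^2(\pi x)e^{2\pi i\nu x}$ on $[0,1]$. Two integrations by parts show that the Fourier coefficients of $F$ satisfy $|c_l|\lesssim(1+|l-\nu|)^{-2}$. The entries of $e^{i\Omega t}q$ vanish for $k\ge p$, and for $k<p$,

$$|(e^{i\Omega t}q)_k|=\frac1p\Big|\sum_{j=0}^{p-1}F(r_j/p)e^{2\pi ijk/p}\Big|=\frac1p\Big|\sum_{l\in\mathbb Z}c_l\sum_{j=0}^{p-1}e^{2\pi i(lj^2+kj)/p}\Big| .$$

By (12), the terms with $p\nmid l$ contribute $O(p^{-1/2})$. If $p^{-1/2}\le t\le1$, then $\sqrt p/2\le\nu\le p/2$, and the remaining terms contribute $O(1/p)$. Theorem 1 therefore applies at bus $0$ with $\tau=p^{-1/2}$, $\epsilon\lesssim p^{-1/2}$ and $S=\sqrt n$. It gives $\gamma^*\gtrsim\sqrt n$.

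*Unit droop:* Under $u=-cy$ with $c\ge1$, the peak gain is at most $c(1+2\Gamma_c)$, where $\Gamma_c$ is the peak gain of $cs(s^2I+csI+L)^{-1}$. Let $g_\lambda$ be the impulse response of $s/(s^2+s+\lambda)$:

$$g_\lambda(t)=e^{-t/2}\Big(\cos\nu t-\frac{\sin\nu t}{2\nu}\Big),\qquad\nu^2=\lambda-\tfrac14.\tag{13}$$

By symmetry of $L$, $\Gamma_1=\max_k\int_0^\infty|g_L(t)e_k|_1dt$. We claim that, uniformly in $\lambda\ge0$,

$$|g_\lambda(t)|\le1\quad(t\ge0),\qquad|g_\lambda(t)+\lambda e^{-\lambda t}|\lesssim t^{-2}\quad(t\ge1).\tag{14}$$

The first bound holds because the energy of a damped oscillator does not increase.

For the second, suppose first that $\lambda\ge3/16$. Then $|\operatorname{Im}\nu|\le\frac14$, so $|g_\lambda|\le(1+t)e^{-t/4}$, and also $\lambda e^{-\lambda t}\lesssim t^{-2}$. If $\lambda<3/16$, write $\lambda=\rho(1-\rho)$ with $0\le\rho<\frac14$. Then $0\le\rho-\lambda\le2\lambda^2$ and

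$$g_\lambda(t)=\frac{(1-\rho)e^{-(1-\rho)t}-\rho e^{-\rho t}}{1-2\rho}.$$

Hence $|g_\lambda+\lambda e^{-\lambda t}|\lesssim e^{-3t/4}+\lambda^2(1+\lambda t)e^{-\lambda t}\lesssim t^{-2}$, proving (14).

For any function $f$, the spectral theorem gives $|f(L)e_k|_1\le\sqrt n\sup|f|$. So (14) and Lemma 1 yield $\Gamma_1\lesssim\sqrt n+H\lesssim\sqrt n$.

*High gain droop:* Take $c=1+2Z\sqrt{1+H}$ and $L'=L/c^2$. After rescaling time, $\Gamma_c$ is the peak gain of

$$s(s^2I+sI+L')^{-1}=T_0(I-L'T_0)^{-1},\qquad T_0=\frac{I-L'(sI+L')^{-1}}{s+1}.$$

Scaling $L$ does not change $H$, so $T_0$ has peak gain at most $1+H$. Then $L'T_0$ has peak gain at most $2Z^2(1+H)/c^2\le\frac12$. A Neumann series gives $\Gamma_c\le2(1+H)$. The closed-loop gain is therefore $\lesssim(1+Z)(1+H)^{3/2}$, and Lemma 1 finishes the proof. ∎

### B. The impact of increasing inertia

The network (11) is dense and carefully tuned, but focusing also occurs in regular sparse networks. Consider the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$, common inertia $M$, and nearest neighbour weights $b$. Here $Z=\sqrt{2dMb}$. In this subsection constants may depend on $d$.

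**Theorem 4.** *Let $\alpha=\min(d,2)/2$. There is a $Z_0$, depending only on $d$, such that on this grid, for $Z_0\le Z\le N$,*

$$\gamma^*\gtrsim Z^{d/(d+2)},\qquad Z^\alpha\lesssim\gamma^*_{\rm LTI}\lesssim Z^\alpha\log^5n .$$

*The upper bound is achieved by droop control.*

**Remark 3.** For $d=2$ and inertias in this range, every causal controller has peak gain $\gtrsim(Mb)^{1/4}$. The $H_2$ limit for the same model is $\sqrt{2n/M}$, which moves in the opposite direction.

*Proof.* The unit Fourier vectors $\varphi_x$, for $x\in\frac{2\pi}N(\mathbb Z/N\mathbb Z)^d$, satisfy

$$\Omega\varphi_x=Z\psi(x)\varphi_x,\qquad\psi(x)^2=\frac1d\sum_{j=1}^d(1-\cos x_j).$$

On a small ball around $(\pi,\dots,\pi)$ we have $\psi\ge1$ and $|\nabla\psi|_2\le1$, and the Hessian of $\psi$ is negative definite. Fix a smooth, even, periodic, nonzero $f$ with $0\le f\le1$, supported in this ball. Put

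$$\Phi(t)=\sum_xf(x)e^{-iZ\psi(x)t}\varphi_x\varphi_x^* .$$

For $Z_0$ large, $\bar f=n^{-1}\sum_xf(x)\gtrsim1$. We claim that

$$\max_{k,k'}|\Phi_{kk'}(t)|\lesssim(1+t)^d(1+Zt)^{-d/2}.\tag{15}$$

By Poisson summation, $\Phi_{kk'}(t)$ is the sum over $l\in k-k'+N\mathbb Z^d$ of

$$(2\pi)^{-d}\int_{[0,2\pi]^d} f(x)e^{i(l\cdot x-Zt\psi(x))}dx .$$

A smooth compactly supported density on a hypersurface in $\mathbb R^{d+1}$ with nonzero Gaussian curvature has Fourier transform $O((1+|\cdot|)^{-d/2})$ [10, Ch. VIII]. Applied to the graph of $\psi$, this bounds each term by $O((1+Zt)^{-d/2})$. There are $O((1+t)^d)$ terms with $|l|_2\le2N(1+t)$. The others have $|l|_2\ge2Zt$, so repeated integration by parts bounds them by $O(|l|_2^{-d-1})$, and their sum is $O(N^{-d-1})$. Since $1+Zt\le N(1+t)$, (15) follows.

We also need a bound on the speed of propagation. The vector $L^je_k$ is supported within graph distance $j$ of $k$, and $\|L\|_{1\to1}=2Z^2$. Moreover,

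$$\sum_{j>4Zt}\frac{(2Z^2t^2)^j}{(2j)!}\le\sum_{j\ge1}4^{-j}<1.\tag{16}$$

So the part of $\cos(\Omega t)e_k$ beyond distance $4Zt$ has $1$-norm at most $1$. Cauchy–Schwarz on the remainder gives $|\cos(\Omega t)e_k|_1\le1+(1+8Zt)^{d/2}$.

*The causal case:* Apply Theorem 1 with $q=\Phi(0)e_k$, $\omega_0=Z$ and $\tau=Z^{-d/(d+2)}$. Then $q_k=\bar f$ and $(Z\tau)^{d/2}=1/\tau$. The estimates above give $\epsilon\lesssim\tau$ and $\tau S\lesssim1$, and also $1/\omega_0\le\tau$. Hence $\gamma^*\gtrsim1/\tau$.

*The LTI lower bound:* Take an LTI controller with peak gain $\gamma$. The closed-loop blocks $Q$, $GQ$ and $G+GQG$ are Laplace transforms of matrix measures $\mu_0,\mu_1,\mu_2$, each of whose rows has total variation at most $\gamma$.

Fix $x$ with $f(x)\neq0$, and let $\omega=Z\psi(x)\ge Z$ and $g(s)=s/(s^2+\omega^2)$. Multiplying the three blocks by $\varphi_x^*$ on the left and $\varphi_x$ on the right gives scalar functions

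$$X_0,\qquad X_1=gX_0,\qquad X_2=g(1+X_1).$$

The entries of $\varphi_x$ have modulus $n^{-1/2}$, so $|X_j(s)|\le\gamma$ for $\operatorname{Re}s>0$. At $s=a+i\omega$ we have $1/g=2a-a^2/s$. For $a\in\{1,2\}$, therefore,

$$X_0=2aX_1+O(\gamma/Z),\qquad1+X_1=2aX_2+O(\gamma/Z).$$

Writing $[X]=X(1+i\omega)-X(2+i\omega)$, these four relations combine to give

$$1=\tfrac12[X_0]-3[X_1]+4[X_2]+O(\gamma/Z).$$

Multiply by $f(x)/n$ and sum over $x$. The left side becomes $\bar f$, and $[X_j]$ becomes

$$\frac1n\int_0^\infty(e^{-t}-e^{-2t})\operatorname{tr}\big(\Phi(t)\,\mu_j(dt)\big).$$

By (15), this has modulus

$$\lesssim\gamma\sup_{t\ge0}\,te^{-t}(1+t)^d(1+Zt)^{-d/2}\lesssim\gamma Z^{-\alpha}.$$

Hence $\gamma\gtrsim Z^\alpha$.

*The LTI upper bound:* For $d\ge2$ this is part 3 of Theorem 3. For $d=1$, use $u=-y$. Expand (13) in powers of $L-\frac14I$, which has $1$-norm at most $2Z^2$. By (16), the part of $g_L(t)e_k$ beyond distance $4Zt$ has $1$-norm at most $(1+t)e^{-t/2}$.

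At most $1+8Zt$ buses remain. On these, (14) and Cauchy–Schwarz bound the $1$-norm by $O(\sqrt Z)$ for $t\le1$, and by $O(\sqrt Z\,t^{-3/2})+|Le^{-tL}e_k|_1$ for $t\ge1$. Integrating gives $\Gamma_1\lesssim\sqrt Z+\log^3n$. ∎

### C. Control structures for large inertia

The growth in Theorem 4 does not continue indefinitely. With enough inertia, waves cross the network many times before a bounded disturbance can change them appreciably, and Theorem 2 applies. Equal inertias are not needed for this.

**Theorem 5.** *Fix a model (6), and multiply all its inertias by $\sigma^2$. Then*

$$\limsup_{\sigma\to\infty}\gamma^*\le5\log_2n+8\log_2\frac{M_{\max}}{M_{\min}}+23 .$$

*For a ring of $n\ge3$ buses with equal inertias and equal weights,*

$$\liminf_{\sigma\to\infty}\gamma^*_{\rm LTI}\ge\sqrt{(2n-1)/5}.$$

*Proof.* Let $\mathsf M=\operatorname{diag}(M_k)$, and factor $L=FF^{\mathsf T}$ with $F$ of full column rank. After rescaling time, the model is $(\sigma A,B,B^{\mathsf T})$, where

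$$A=\begin{bmatrix}0&-\mathsf M^{-1/2}F\\F^{\mathsf T}\mathsf M^{-1/2}&0\end{bmatrix},\qquad B=\begin{bmatrix}\mathsf M^{-1/2}\\0\end{bmatrix}.$$

*The causal case:* An eigenvector $(x_1,x_2)$ of $A$ has $|x_1|_2=|x_2|_2$ if its eigenvalue is nonzero, and $x_2=0$ otherwise. So $r\ge1/(2M_{\max})$, which also proves controllability. Since $\beta=1/M_{\min}$, the first claim follows from Theorem 2.

*The ring:* We bound $\Lambda$ by averaging over translations, as in [11]. Normalise the inertias and weights to $1$, and regard signals as functions on the group $(\mathbb Z/n\mathbb Z)\times\mathbb R$. Means are now taken over this group. The free outputs are the real functions in the span of the characters

$$\chi_a(k,t)=e^{2i(ak+t\sin a)},\qquad a\in\tfrac\pi n\mathbb Z/2\pi\mathbb Z .$$

These form a set $\mathcal E$ of $2n-1$ distinct characters, closed under conjugation. Let $D$ be their sum.

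Let $\Pi$ be a projection onto the free outputs, extended complex linearly. For a trigonometric polynomial $f$, the mean over $g$ of $(\Pi f(\cdot-g))(g)$ equals $\langle fD\rangle$. Indeed, when $f$ is a character, both quantities are $1$ if $f\in\mathcal E$ and $0$ otherwise. Hence $|\langle fD\rangle|\le\|\Pi\|\|f\|$ for real $f$. Take $f=P(D)$, with polynomials $P$ such that $|P|\le1$ and $xP(x)\to|x|$ uniformly on $[-|\mathcal E|,|\mathcal E|]$. This gives $\Lambda\ge\langle|D|\rangle$.

To estimate this mean, we count the ways of writing a character as $\chi_a\chi_{a'}$. The product determines $\vartheta=a+a'$ up to two choices modulo $2\pi$. It also determines

$$\sin a+\sin a'=2\sin(\vartheta/2)\cos(a-\vartheta/2).$$

If $\vartheta\equiv0$, the product is trivial. Otherwise at most two values of $a$ are possible. So each nontrivial character has at most four ordered representations, and the trivial character has $|\mathcal E|$.

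It follows that $\langle D^2\rangle=|\mathcal E|$ and $\langle D^4\rangle\le5|\mathcal E|^2$. By Hölder's inequality,

$$\Lambda\ge\langle|D|\rangle\ge\frac{\langle D^2\rangle^{3/2}}{\langle D^4\rangle^{1/2}}\ge\sqrt{\frac{2n-1}5}.$$

Theorem 2 completes the proof. ∎

The network (11) shows all three regimes at finite inertias. For small $M$, $\gamma^*\lesssim\log^5n$. At $M=1$, $\gamma^*$ has order $\sqrt n$. Its natural frequencies are integer multiples of $\pi$, so Remark 1 applies with $\sigma=2\sqrt n$, and at $M=4n$ we have $\gamma^*\le5\log_2n+23$.

**Remark 4.** The model (6) is linear and undamped, and the disturbances in the lower bounds are coordinated across buses and unrestricted in bandwidth. The results describe what can be guaranteed against all bounded disturbances. They do not predict typical frequency excursions.

## IV. Conclusions

The peak gain limit for lossless swing equation models depends on the network, and is not monotone in the inertia. With equal inertias its worst-case order is $\sqrt n$, and no causal controller improves on droop control in this worst case by more than a constant factor. At sufficiently large inertia a logarithmic gain is achievable on every fixed network, although on uniform rings not by LTI control. Two questions are left open: the exact exponent for general causal controllers on grids, and whether the logarithm in Theorem 5 is necessary.
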